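# Combining longitudinal models under an unknown covariance: leading constant one and the minimax remainder

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the combination of $K$ candidate mean functions for Gaussian longitudinal data when the loss is normalized by the unknown within-subject covariance. The risk bound of Liu and Yang (2012) multiplies the best candidate's risk by a factor that grows with the number of visits, and it adds a covariance estimation risk. Consider $m$ i.i.d. subjects with $n$ visits each and a common covariance. Suppose the candidates lie within a fixed, known normalized distance of the truth, in a conditional sub-Gaussian sense. When $m$ exceeds a constant multiple of $n$, we obtain leading constant one with no covariance model and a remainder of order $\min\{1,(\log K+nr^4)/m\}$, where $r$ is the best candidate's risk. This order is minimax for the class. The method uses matrix weights, and for $n\ge2$ every rule with scalar weights has worst-case excess risk of order at least $r^3$. For unbalanced data, under the two boundedness conditions of Liu and Yang, we give a tuning-free sequential rule whose bound has leading constant one, a covariance error term, and no explicit dependence on the number of visits.

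**Keywords:** Aggregation; Longitudinal data; Mahalanobis loss; Minimax rate; Model combining; Oracle inequality

## 1 Introduction

A model for repeated measurements specifies a mean and a within-subject covariance. The covariance matters even when only the mean is of interest, because it determines which errors in a fitted trajectory are large. A natural loss is thus the squared error normalized by the true covariance. Unlike ordinary squared error, this loss cannot be evaluated on a validation sample.

Liu and Yang (2012) extend adaptive regression by mixing (ARM; Yang, 2001) to this setting. Their Theorem 2 bounds the risk of the combined estimator by a multiple of three terms: a candidate's risk for the mean, its risk for the covariance, and a penalty in $\log K$. The multiplier is at least twice the number of visits, and they remark that it might be reduced. Other work on selecting or averaging longitudinal models establishes asymptotic optimality (e.g., Xu and Huang, 2012; Zhang *et al.*, 2014; Yu *et al.*, 2025).

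Much more is known when the loss is given. The optimal remainder is then of order $(\log K)/m$ (Tsybakov, 2003). It is attained with leading constant one by the star algorithm (Audibert, 2007) and by $Q$-aggregation (Lecué and Rigollet, 2014). Høgsgaard *et al.* (2026) show that exponential weights also attain it in expectation for bounded, Lipschitz, strongly convex losses. Dalalyan and Salmon (2012), Solnon *et al.* (2012) and Bellec (2018) allow an unknown noise variance or covariance, but measure error in a known norm. Chernov and Vovk (2009) compete under finitely many known losses simultaneously. To our knowledge, the minimax remainder under the unknown normalized loss has not been determined.

Our main objective is to determine it. For balanced i.i.d. data, under Condition 3 below with a fixed constant and for $m\ge Cn$, the answer is
$$\min\Big\{1,\ \frac{\log K+nr^4}{m}\Big\},$$
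where $r$ bounds the risk of the best candidate. The second term arises because lack of fit in the mean can be confused with random error, which distorts any estimate of the loss. The same confusion rules out scalar weights. For $n\ge2$ and fixed $r>0$, ARM, the star algorithm, $Q$-aggregation and exponential weights all miss this rate, whatever covariance estimate they use. A second objective is to remove the multiplier from the cumulative bound of Liu and Yang, keeping their conditions and allowing unbalanced data.

Section 2 gives the setup. Section 3 treats sequential combining with working covariances. Section 4 contains the main upper bound, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendix.

## 2 Problem setup

Subject $i$ provides covariates $X_i$ and a response $Y_i\in\mathbb R^{n_i}$, with
$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,m.$$
Given $X_i$ and the earlier subjects, $e_i\sim N(0,V_i)$, where $V_i$ is positive definite and unknown. Write $|z|_V^2=z^\top V^{-1}z$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. There are $K\ge2$ candidates, none of which need be correct.

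In the *sequential problem*, candidate $k$ uses $X_i$ and the earlier data to produce a mean vector $f_{k,i}$ and a working covariance $\widehat V_{k,i}$. The conditions of Liu and Yang are as follows.

**Condition 1:** *Almost surely, $|f(X_i)-f_{k,i}|_{V_i}^2\le\tau$ for all $k$ and $i$.*

**Condition 2:** *For constants $0<\eta_1\le1\le\eta_2$, almost surely $\eta_1V_i\le\widehat V_{k,i}\le\eta_2V_i$ for all $k$ and $i$.*

Their bound on the cumulative risk of ARM is
$$\Gamma\Big(2\eta_1\log K+\min_k\sum_iE\big\{|f(X_i)-f_{k,i}|_{V_i}^2+\eta_1L(\widehat V_{k,i},V_i)\big\}\Big),\tag{1}$$
where $\Gamma\ge(2\max_in_i+2.5\tau)/\eta_1$ and $L(\widehat V,V)=\operatorname{tr}(V\widehat V^{-1}-I)-\log\det(V\widehat V^{-1})$.

In the *balanced problem*, the subjects are i.i.d. copies of $(X,Y)$, with $Y\in\mathbb R^n$ and $e\sim N(0,V)$ independent of $X$. The candidates are fixed functions $f_1,\dots,f_K$. If they are fitted on separate subjects, our results apply conditionally on those subjects. Put
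$$R(F)=E|f(X)-F(X)|_V^2,\qquad r_*=\min_kR(f_k),$$
where the expectation is over a new $X$. The second part of Theorem 2 of Liu and Yang is the per-subject version of (1) for this problem.

For the balanced problem we drop Condition 2 and weaken Condition 1. Let $\mathcal G$ be the $\sigma$-field generated by $f_1(X),\dots,f_K(X)$.

**Condition 3:** *For a constant $\tau\ge1$ and every $k$, almost surely*
$$\log E\big[\exp\{|f(X)-f_k(X)|_V^2/\tau\}\,\big|\,\mathcal G\big]\le1.$$

Condition 1 with $\tau\ge1$ implies Condition 3. The latter also permits unbounded lack of fit, such as the effect of an omitted independent Gaussian covariate.

## 3 Combining with working covariances

### 3.1 The algorithm

Start with $G_{k,0}=0$ for all $k$. For $i=1,\dots,m$, proceed as follows.

1. Let $H_{i-1}=\max_{0\le j<i}\max_kG_{k,j}$ and $\theta_i=1+H_{i-1}/(2\log K)$. Take weights $w_{k,i}\propto\exp(G_{k,i-1}/\theta_i)$ that sum to one.

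2. Estimate $f(X_i)$ by
$$\widehat f_i=\Big(\sum_kw_{k,i}\widehat V_{k,i}^{-1}\Big)^{-1}\sum_kw_{k,i}\widehat V_{k,i}^{-1}f_{k,i}.$$

3. Observe $Y_i$. With $d_{k,i}=f_{k,i}-\widehat f_i$, set
$$g_{k,i}=(Y_i-\widehat f_i-d_{k,i}/4)^\top\widehat V_{k,i}^{-1}d_{k,i},\qquad G_{k,i}=G_{k,i-1}+g_{k,i}.$$

Each candidate judges the combination in its own metric. This idea comes from the defensive forecasting method of Chernov and Vovk (2009). The data-driven temperature is in the spirit of de Rooij *et al.* (2014). Like ARM, the rule does not use $\tau$, $\eta_1$ or $\eta_2$.

### 3.2 A theoretical result

Let $\kappa=\eta_2/\eta_1$ and $\xi_{k,i}=\|I-V_i^{1/2}\widehat V_{k,i}^{-1}V_i^{1/2}\|_{\rm op}$.

**Theorem 1** *Under Conditions 1 and 2,*
$$\sum_{i=1}^mE|f(X_i)-\widehat f_i|_{V_i}^2\le\min_k\sum_{i=1}^mE\Big[(1+4\xi_{k,i}^2)|f(X_i)-f_{k,i}|_{V_i}^2+5\kappa\tau\,1\{\xi_{k,i}>\tfrac16\}\Big]+\frac{100(1+\kappa\tau)}{\eta_1}\log K.$$

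To compare with (1), apply $\lambda-1-\log\lambda\ge(\lambda-1)^2/\{2\max(1,\lambda)\}$ to the eigenvalues of $V_i\widehat V_{k,i}^{-1}$. This gives $\xi_{k,i}^2\le2L(\widehat V_{k,i},V_i)/\eta_1$. The bracket in Theorem 1 is therefore at most
$$|f(X_i)-f_{k,i}|_{V_i}^2+368\kappa\tau\eta_1^{-1}L(\widehat V_{k,i},V_i).$$
The candidate's risk now has coefficient one, and no coefficient involves $n_i$. Moreover, once $\xi_{k,i}\le1/6$, the covariance error enters only through its product with the error in the mean.

## 4 Combining without a covariance model

### 4.1 The algorithm

Consider the balanced problem. Let $F$ be a current estimate and let $g=f_k-F$. Comparing $F$ with $f_k$ requires $\operatorname{tr}(V^{-1}M)$, where $M=E\{f(X)-F(X)\}g(X)^\top$. An estimate of $V^{-1}$ from residuals is biased, and the bias matters only if $M$ is large. But if $M$ is large, a multivariate regression of the residual on $g$ improves $F$ in every quadratic metric at once. The algorithm uses this gain to pay for the bias.

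The insensitivity of multivariate least squares to the metric is classical (Zellner, 1962). Correcting a predictor whenever its residuals correlate with a test function is the principle behind multicalibration and omniprediction (Hébert-Johnson *et al.*, 2018; Gopalan *et al.*, 2022). We also borrow the step away from an empirical risk minimizer from Audibert (2007), and greedy updating from Dai *et al.* (2012).

For a block $\mathcal B$ of $N$ subjects, define
$$M_{\mathcal B}(F,g)=\frac1N\sum_{i\in\mathcal B}\{Y_i-F(X_i)\}g(X_i)^\top,\qquad \Sigma_{\mathcal B}(F)=\frac1N\sum_{i\in\mathcal B}\{Y_i-F(X_i)\}\{Y_i-F(X_i)\}^\top,$$
$$S_{\mathcal B}(F)=\frac{N-n+1}{N}\,\Sigma_{\mathcal B}(F)^{-1}.$$
The tuning constants $\Lambda_1,\Lambda_2,\Lambda_3,\gamma$ depend only on $\tau$ and are chosen in the appendix. Let
$$N_t=\lceil\Lambda_3(n+\log K)(1+\gamma/4)^{t-1}\rceil,\qquad t\ge1.$$
If $m<12N_1$, return $f_1$. Otherwise let $T$ be the largest integer with $3N_1+3\sum_{t=1}^TN_t\le m/2$. All blocks below are disjoint, and ties are broken by the smallest index.

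1. On a block of size $N_0=\lfloor m/2\rfloor$, compute $Q=\Sigma_{\mathcal B}(f_1)^{-1}$. For matrices put $\langle A,B\rangle_Q=\operatorname{tr}(A^\top QBQ)$, with norm $\|\cdot\|_Q$.

2. Take three blocks of size $N_1$. On the first, let $F^\circ$ be the candidate minimizing $\sum_i\{Y_i-f_k(X_i)\}^\top Q\{Y_i-f_k(X_i)\}$. On the second, compute $S_{\mathcal B}(F^\circ)$. On the third, minimize the same criterion with this matrix in place of $Q$, and call the minimizer $F_0$.

3. For $t=1,\dots,T$, write $F=F_{t-1}$ and $g_k=f_k-F$. Take blocks $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of size $N_t$.

   (a) Compute $S=S_{\mathcal B_1}(F)$, $\widehat M_k=M_{\mathcal B_2}(F,g_k)$ and $\check M_k=M_{\mathcal B_3}(F,g_k)$. Let $U_k=\widehat M_k/\|\widehat M_k\|_Q$, with $0/0=0$. Let $\widehat q_k$ be the average of $g_k^\top Qg_k$ over $\mathcal B_3$.

   (b) Choose $\widehat k$ to maximize
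   $$J_k=2\operatorname{tr}(S\check M_k)+\Lambda_1\langle U_k,\check M_k\rangle_Q-\widehat q_k/16.$$

   (c) Put $F_t=F+\gamma(I+\Lambda_2U_{\widehat k}Q)g_{\widehat k}$. Then reset $F_t(x)$ to $f_1(x)$ wherever $\{F_t(x)-f_1(x)\}^\top Q\{F_t(x)-f_1(x)\}>16\tau$.

4. Return $\widehat f=F_T$.

The output has the form $\sum_kW_k(x)f_k(x)$, with matrices $W_k(x)$ that sum to $I$. The number of arithmetic operations is polynomial in $m$, $n$ and $K$.

### 4.2 A theoretical result

**Theorem 2** *For each $\tau\ge1$ there are tuning constants and a constant $C$, all depending only on $\tau$, with the following property. In the balanced problem, suppose Condition 3 holds and $m\ge Cn$. Then for every $x\ge0$, with probability at least $1-e^{-x}$,*
$$R(\widehat f)\le r_*+C\,\frac{\log K+nr_*^4+x}{m}.$$
*Moreover, $ER(\widehat f)\le r_*+C(\log K+nr_*^4)/m$.*

The matrix $V$ is arbitrary, and the procedure does not need to know $r_*$. For fixed $\tau$, the theorem improves the i.i.d. bound of Liu and Yang in four ways:

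- The leading constant falls from at least $2n$ to one.
- The covariance risk and Condition 2 are removed.
- The penalty falls from order $n(\log K)/m$ to order $(\log K+nr_*^4)/m$.
- The bound holds with exponentially high probability.

## 5 Lower bounds

For the balanced problem and $0\le r\le\tau$, define
$$\mathcal E(r)=\inf_{\widehat f}\sup\{ER(\widehat f)-r_*\}.$$
The supremum is over all candidates, laws of $X$, functions $f$ and matrices $V$ that satisfy Condition 3 and $r_*\le r$. The estimator may know the candidates, the law of $X$, $\tau$ and $r$.

We say that an estimator has *scalar weights* if $\widehat f(x)$ always lies in the linear span of $f_1(x),\dots,f_K(x)$. The weights may be negative and may depend on $x$.

**Theorem 3** *For each $\tau\ge1$ there is $c>0$, depending only on $\tau$, such that the following hold for $0\le r\le\tau$.*

*(i) $\mathcal E(r)\ge c\,[\min\{1,(\log K)/m\}+r^4\min\{1,n/m\}]$.*

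*(ii) If $n\ge2$ and the infimum is restricted to scalar weights, it is at least $cr^3$ for every $m$.*

*(iii) If $n\ge2m+2$, then $\mathcal E(0)\ge1/5$.*

*If Condition 1 replaces Condition 3, then (iii) is unchanged, and (i) and (ii) hold with $r$ replaced in the lower bounds by $\min\{r,1/\log(2m)\}$.*

Returning $f_1$ gives $\mathcal E(r)\le\tau$. Together with Theorems 2 and 3, this yields the minimax rates.

**Corollary 1** *Under Condition 3, up to factors depending only on $\tau$,*
$$\mathcal E(r)\asymp\min\Big\{1,\frac{\log K+nr^4}{m}\Big\}\ \text{ for }m\ge Cn,\qquad \mathcal E(\tau)\asymp\min\Big\{1,\frac{\log K+n}{m}\Big\}\ \text{ for all }m,n.$$

Thus, when $m\ge Cn$ and $nr^4\le\log K$, the rate is the same as for a known loss. Part (iii) shows that a requirement of the form $m\ge Cn$ cannot be dropped from Theorem 2. Part (ii) shows that a sharper analysis of ARM could not give that theorem. Even under Condition 1 with $n=K=2$, scalar weights do not allow leading constant one with a remainder that decays as a power of $m$.

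In the constructions for (i) and (ii), the working covariance $I$ satisfies Condition 2 with $\eta_1=1$ and $\eta_2=9/8$. Those two bounds therefore persist when such a covariance is supplied.

## 6 Concluding remarks

When the loss depends on an unknown covariance, lack of fit affects both the candidates and the metric in which they are compared. In the setting of Corollary 1, with $n\ge2$ and $m\ge Cn$, this costs at least order $r^3$ with scalar weights. With matrix weights it adds order $nr^4/m$ to the usual rate.

Several questions remain open. Theorem 2 requires balanced data and a known $\tau$, and we have not optimized its dependence on $\tau$. Under the stronger Condition 1, our upper and lower bounds match for $r\le1/\log(2m)$ and may otherwise differ by a factor of order $\log^4(2m)$. For small $r$, we have not determined the rate when $m$ lies between about $n/2$ and $Cn$.

## Appendix: Proofs of the theorems

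**Proof of Theorem 1.** Let $E_i$ denote expectation given $X_i$ and the earlier subjects. Put $b=(1+\kappa\tau)/\eta_1\ge1$ and $\theta_*=4b$.

*One subject.* Drop the index $i$, and write $f=f(X_i)$, $P_k=\widehat V_k^{-1}$, $q_k=d_k^\top P_kd_k$ and $x_k=(f-\widehat f)^\top P_kd_k$. By construction $\sum_kw_kP_kd_k=0$. Hence $\sum_kw_kx_k=0$, and
$$\sum_kw_k(f-\widehat f)^\top P_k(f-\widehat f)\le\sum_kw_k(f-f_k)^\top P_k(f-f_k)\le\tau/\eta_1.$$
It follows that $|f-\widehat f|_V^2\le\kappa\tau$ and $|d_k|_V^2\le4\kappa\tau$. Consequently
$$q_k\le4b,\qquad x_k^2\le(b-1/\eta_1)q_k,\qquad|x_k|\le2b.$$
Conditionally, $g_k$ is normal with mean $x_k-q_k/4\le2b$ and variance at most $q_k/\eta_1\le4b^2$. Therefore
$$\log E_ie^{g_k/\theta_*}\le\frac{x_k}{\theta_*}-\frac{\{b-1/(2\eta_1)\}q_k}{\theta_*^2}\le\frac{x_k}{\theta_*}-\frac{x_k^2}{\theta_*^2}.$$
Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$,
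$$E_i\sum_kw_{k,i}\exp(g_{k,i}/\theta_*)\le1.\tag{2}$$

*The running maximum.* Let $\Psi_i=\theta_{i+1}\log\{K^{-1}\sum_k\exp(G_{k,i}/\theta_{i+1})\}$. The temperatures are nondecreasing, so the power mean inequality gives
$$\Psi_i-\Psi_{i-1}\le\theta_i\log\sum_kw_{k,i}\exp(g_{k,i}/\theta_i).$$
When $\theta_i\ge\theta_*$, the same inequality lets us replace $\theta_i$ by $\theta_*$ on the right.

Put $A=2\theta_*\log K$, and let $\nu$ be the first $i$ with $\max_kG_{k,i}>A$. If there is no such $i$, then $H_m\le A$. For $i>\nu$ we have $\theta_i\ge\theta_*$. By (2), $\exp\{(\Psi_i-\Psi_\nu)/\theta_*\}$ is then a supermartingale started at one. Ville's maximal inequality gives
$$E\Big[\max_{\nu\le i\le m}(\Psi_i-\Psi_\nu);\ \nu\le m\Big]\le\theta_*.$$
Also $\Psi_i\le\max_kG_{k,i}\le\Psi_i+\log K+H_m/2$. On $\{\nu\le m\}$ this implies
$$H_m\le2\max_kG_{k,\nu}+2\max_{\nu\le i\le m}(\Psi_i-\Psi_\nu)+2\log K.$$

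It remains to bound the overshoot at time $\nu$. If $G$ is normal with mean at most $a$ and variance at most $4b^2$, shifting its density shows that $P(G>a+y)\le e^{-y^2/(8b^2)}P(G>a)$ for $y\ge0$. Apply this conditionally to each $G_{k,i}$ on $\{\nu\ge i\}$, with $a=A+2b$. We get
$$P\big(\nu=i,\ \max_kG_{k,i}>A+2b+y\big)\le\min\{1,Ke^{-y^2/(8b^2)}\}P(\nu=i).$$
Summing over $i$, integrating over $y$ and using $K\ge2$,
$$EH_m\le2\big(A+2b+2b\sqrt{2\log K}+2b\sqrt{\pi/2}+4b\big)+2\log K\le50b\log K.$$

*The risk.* Fix $k$, drop the indices, and let $u=f-f_k$. Then $f-\widehat f=u+d$ and $E_ig=u^\top Pd+3q/4$. Hence
$$|f-\widehat f|_V^2-|u|_V^2-2E_ig=2u^\top(V^{-1}-P)d+|d|_V^2-\tfrac32q\le4\xi^2|u|_V^2+\tfrac54|d|_V^2-\tfrac32q.$$
The sum of the last two terms is nonpositive if $\xi\le1/6$, and it is always at most $5\kappa\tau$. Sum over $i$ and use $EG_{k,m}\le EH_m$. □

### Preparations for Theorem 2

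From now on, $C$ and $c$ denote positive constants that depend only on $\tau$, and $C_\delta$ may also depend on $\delta$. The algorithm is equivariant under a common invertible linear transformation of $Y$ and the candidates. We may therefore take $V=I$ in proving Theorem 2.

Let $\bar f=E\{f(X)\mid\mathcal G\}$ and $D=16\tau$. Condition 3 and Jensen's inequality give $R(f_k)\le\tau$, $|\bar f-f_k|^2\le\tau$ and $|f_k-f_l|^2\le4\tau$.

Call $F$ *admissible* if $F(X)$ is $\mathcal G$-measurable and $|F(X)-f_1(X)|\le D$ almost surely. Candidates and their midpoints are admissible. Every admissible $F$ satisfies
$$E[\exp\{|f-F|^2/(2\tau)\}\mid\mathcal G]\le C,\qquad R(F)\le\bar R:=2\tau+2D^2.\tag{3}$$

We use two published results.

- *Bernstein's inequality* (Pinelis, 1994, Theorem 3.3). Suppose i.i.d. vectors $W_i$ in a Euclidean space satisfy $E|W_i|^j\le j!\,v^2b^{j-2}$ for all $j\ge2$. With probability at least $1-2e^{-p}$, the average of $N$ of them differs from its mean by at most an absolute constant times $v\sqrt{p/N}+bp/N$.

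- *Gaussian singular values* (Davidson and Szarek, 2001, Theorem II.13). For an $N\times n$ standard Gaussian matrix with $N\ge n$, each of the events $s_{\min}<\sqrt N-\sqrt n-y$ and $s_{\max}>\sqrt N+\sqrt n+y$ has probability at most $e^{-y^2/2}$.

**Lemma 1.** *Let $\mathcal B$ have size $N\ge100n$. For fixed $F$, we have $\Sigma_{\mathcal B}(F)\ge I/4$ with probability at least $1-e^{-N/14}$. With probability at least $1-2e^{-x}$,*
$$\|\Sigma_{\mathcal B}(f_1)\|_{\rm op}^{1/2}\le1.1+\sqrt{2x/N}+\sqrt{\tau(1+x/N)}.$$

*Proof.* The residual matrix is $Z=\Xi+B$, where $\Xi$ is standard Gaussian and independent of $B$, whose rows are $(f-F)(X_i)^\top$. Given $B$, take an orthogonal projection $\Pi$ of rank $N-n$ with $\Pi B=0$. Then $Z^\top Z\ge\Xi^\top\Pi\Xi$. Apply the bound on $s_{\min}$ with $N-n$ rows and $y=0.39\sqrt N$.

For $F=f_1$, Condition 3 and Markov's inequality give $\|B\|_F^2\le\tau(N+x)$ with probability at least $1-e^{-x}$. Combine this with the bound on $s_{\max}$. □

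Taking $x=N_0$, we see that with probability at least $1-3e^{-N_0/14}$,
$$D^{-1}I\le Q\le4I.\tag{4}$$
Under (4), the reset in step 3(c) produces an admissible function. It also cannot increase the risk. Indeed, wherever it changes a function $F$, we have $|F-f_1|>2\sqrt\tau$, so that $|F-\bar f|>\sqrt\tau\ge|f_1-\bar f|$. The claim follows because $R(F)=E|f-\bar f|^2+E|\bar f-F|^2$ for $\mathcal G$-measurable $F$.

**Lemma 2.** *Let $F$ and $F^\circ$ be fixed admissible functions, and let $g$ be a fixed difference of admissible functions. Take independent blocks $\mathcal B,\mathcal B'$ of size $N\ge100n$, and let $1\le p\le N/32$. Put $\widehat M=M_{\mathcal B}(F,g)$, $S=S_{\mathcal B'}(F^\circ)$ and*
$$M=E(f-F)g^\top,\quad\mu=\|M\|_F,\quad\sigma^2=E|g|^2,\quad\epsilon=p/N,\quad s=\sigma+\sqrt\epsilon,\quad\omega=s\sqrt\epsilon.$$
*Each of the following holds with probability at least $1-Ce^{-p}$.*

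*(a) For a fixed matrix $A$, $|\operatorname{tr}\{A^\top(\widehat M-M)\}|\le C\|A\|_{\rm op}\,\omega$.*

*(b) For a fixed $0\le Q\le4I$, the average of $g^\top Qg$ over $\mathcal B$ lies between $\frac12Eg^\top Qg-C\epsilon$ and $2Eg^\top Qg+C\epsilon$.*

*(c) $\|\widehat M-M\|_F\le C(s\sqrt{n/N}+\omega)$.*

*(d) $|\operatorname{tr}(S\widehat M)-\operatorname{tr}M|\le C\{R(F^\circ)\mu+\omega\}$.*

*Proof.* The function $g$ is bounded and $\mathcal G$-measurable. Conditioning on $\mathcal G$ and using (3) gives
$$E|(Y-F)^\top Ag|^j\le j!\,(C\|A\|_{\rm op})^j\sigma^2,\qquad j\ge2.$$
Bernstein's inequality yields (a). It also yields (b), since $0\le g^\top Qg\le C$.

For (c), we similarly have $E\|(f-F)g^\top\|_F^j\le j!\,C^j\sigma^2$. The average of $(f-F)g^\top$ is thus within $C\omega$ of $M$. The remaining term is $N^{-1}\sum_ie_ig(X_i)^\top$. Condition on the covariates and let $\widehat s^{\,2}=N^{-1}\sum_i|g(X_i)|^2$. The Frobenius norm of this term has second moment $n\widehat s^{\,2}/N$ and is $(\widehat s/\sqrt N)$-Lipschitz in the errors. Gaussian concentration bounds it by $\widehat s(\sqrt{n/N}+\sqrt{2\epsilon})$, and $\widehat s\le Cs$ by (b).

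For (d), Lemma 1 gives $\|S\|_{\rm op}\le4$ with the required probability. Applying (a) conditionally on $S$ gives $|\operatorname{tr}\{S(\widehat M-M)\}|\le C\omega$. It remains to bound $\operatorname{tr}\{(S-I)M\}$.

Write $S=\nu(Z^\top Z)^{-1}$, where $\nu=N-n+1$ and $Z=\Xi+B$ is the residual matrix of $F^\circ$. Condition on $B$. For a unit vector $v$, the Schur complement formula gives
$$v^\top Sv=\nu/\chi,\qquad\chi=|\Pi Zv|^2,$$
where $\Pi$ projects onto the orthogonal complement of $\{Zw:w\perp v\}$. This projection has rank $\nu$ almost surely and is independent of $\Xi v$. Given $\Pi$, the variable $\chi$ is therefore noncentral chi-square with $\nu$ degrees of freedom and noncentrality at most $|Bv|^2$. Expanding the square gives
$$\|\chi-\nu\|_{L_{2p}}\le C(\sqrt{\nu p}+|Bv|^2).$$
The variable $\chi$ is stochastically larger than a central $\chi_\nu^2$, whose $j$-th inverse moment is $\prod_{l=1}^j(\nu-2l)^{-1}$. Taking $j=\lceil2p\rceil\le3N/32$ gives $\|1/\chi\|_{L_{2p}}\le C/N$. By Hölder's inequality,
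$$\|v^\top Sv-1\|_{L_p}\le C(\sqrt\epsilon+|Bv|^2/N).$$

Now write $(M+M^\top)/2=\sum_j\lambda_jv_jv_j^\top$ with orthonormal $v_j$. We have $\max_j|\lambda_j|\le\mu$. Both $\sum_j|\lambda_j|$ and $\mu$ are at most the nuclear norm of $M$, which is at most $E(|f-F||g|)\le C\sigma$. Minkowski's inequality gives, still conditionally on $B$,
$$\|\operatorname{tr}\{(S-I)M\}\|_{L_p}\le C\big(\sigma\sqrt\epsilon+\mu\|B\|_F^2/N\big).$$
Markov's inequality turns this into a bound that fails with probability at most $e^{-p}$. Finally, (3) and Bernstein's inequality give $\|B\|_F^2/N\le R(F^\circ)+C\sqrt\epsilon$, and $\mu\sqrt\epsilon\le C\omega$. □

We repeatedly use $\omega\le\delta\sigma^2+C_\delta\epsilon$, which holds for every $\delta>0$.

**Lemma 3.** *There are $\Lambda_1,\Lambda_2>0$ and $\gamma\in(0,1)$, depending only on $\tau$, with the following property. Fix $Q$ satisfying (4) and an admissible $F$. Let $F^+$ result from one round of step 3 with block size $N\ge100n$, and let $1\le p\le N/32$. Define $\mu_k,\sigma_k,\epsilon$ as in Lemma 2 with $g=f_k-F$. With probability at least $1-CKe^{-p}$, there are numbers $\psi_k\ge0$ such that, for all $k$, all $0\le\rho\le\bar R$ and all $0<\delta<1$,*
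$$\rho\mu_k\le(C\rho+\delta)\psi_k+\delta\sigma_k^2+C_\delta(\epsilon+\rho^4n/N),\tag{5}$$
$$R(F^+)\le(1-\gamma)R(F)+\gamma R(f_k)-\gamma(\psi_k+\sigma_k^2/4)+C\{\epsilon+R(F)^4n/N\}.\tag{6}$$

*Proof.* We apply Lemma 2 a bounded number of times for each $k$ and work on the intersection of the resulting events. Drop the index $k$.

*The gain from the matrix correction.* Put $\widehat\mu=\|\widehat M\|_Q$ and
$$a=\langle U,M\rangle_Q,\qquad\widehat a=\langle U,\check M\rangle_Q,\qquad a'=E(f-F)^\top UQg=\operatorname{tr}(U^\top MQ),$$
where the expectation is over a new $X$. By (4), $\|U\|_F\le D$. Lemma 2(a), applied conditionally on $\mathcal B_2$, gives $|\widehat a-a|\le C\omega$. Applied to $\widehat M$ with $A=QMQ$ and with $A=MQ$, it gives
$$|\widehat\mu a-\operatorname{tr}(M^\top QMQ)|\le C\mu\omega,\qquad|\widehat\mu a'-\operatorname{tr}(M^\top MQ)|\le C\mu\omega.$$
Both traces lie in $[D^{-2}\mu^2,16\mu^2]$.

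Choose $C_1\ge1$ so that both errors are at most $D^{-2}\mu^2/2$ whenever $\mu>C_1\omega$. In that case $\widehat\mu>0$, and we set $\psi=\mu^2/\widehat\mu$. Otherwise we set $\psi=0$ and note that $|a|,|a'|\le C\mu\le C\omega$. With $c_0=1/(2D^2)$, in both cases
$$\widehat a,\ a'\in[c_0\psi-C\omega,\ 24\psi+C\omega].\tag{7}$$

*Proof of (5).* If $\psi=0$, use $\mu\le C_1\omega$. Otherwise Lemma 2(c) gives $\mu^2=\psi\widehat\mu\le C\psi(\mu+s\sqrt{n/N})$. Solving this quadratic inequality gives
$$\mu\le C\psi+C(\psi s)^{1/2}(n/N)^{1/4}.$$
Two applications of the arithmetic-geometric mean inequality give
$$C\rho(\psi s)^{1/2}(n/N)^{1/4}\le\delta\psi+C_\delta\rho^2s\sqrt{n/N}\le\delta\psi+\delta s^2/2+C_\delta\rho^4n/N.$$
Since $s^2\le2\sigma^2+2\epsilon$, (5) follows.

*Proof of (6).* Fix $\delta_0=1/(128D)$ and write $\Theta=\epsilon+R(F)^4n/N$. Combine Lemma 2(d) with (5), taking $\rho=R(F)$ and $\delta$ small enough. For some $C_2$ depending only on $\tau$,
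$$2|\operatorname{tr}(S\check M)-\operatorname{tr}M|\le C_2\psi+\delta_0\sigma^2+C\Theta.$$
Lemma 2(b) and (4) give $4\delta_0\sigma^2-C\epsilon\le\widehat q/16\le\sigma^2/2+C\epsilon$. Define
$$\Lambda_1=\frac{C_2+1}{c_0},\qquad\Lambda_2=\frac{C_2+24\Lambda_1}{2c_0},\qquad\gamma=\frac{\delta_0}{(1+4D\Lambda_2)^2}.$$
Insert these estimates and (7) into $J$, and bound $C\Lambda_1\omega$ by $\delta_0\sigma^2+C\epsilon$. Since $R(F)-R(f_k)=2\operatorname{tr}M-\sigma^2$, we obtain
$$R(F)-R(f_k)+\psi+\sigma^2/4-C\Theta\ \le\ J\ \le\ 2\operatorname{tr}M+2c_0\Lambda_2\psi-2\delta_0\sigma^2+C\Theta.\tag{8}$$

Let $\widetilde F_k=F+\gamma(I+\Lambda_2UQ)g$. Using $\|UQ\|_{\rm op}\le4D$, then (7), then the upper bound in (8),
$$\begin{aligned}\{R(F)-R(\widetilde F_k)\}/\gamma&\ge2\operatorname{tr}M+2\Lambda_2a'-\delta_0\sigma^2\\&\ge2\operatorname{tr}M+2c_0\Lambda_2\psi-2\delta_0\sigma^2-C\epsilon\ \ge\ J_k-C\Theta.\end{aligned}$$
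This holds for every index, including $\widehat k$. The reset does not increase risk, and $J_{\widehat k}\ge J_k$. Hence $R(F^+)\le R(F)-\gamma J_k+C\Theta$ for every $k$. The lower bound in (8) now gives (6). □

**Proof of Theorem 2.** For admissible $F$ we have $R(F)^4\le r_*^4+4\bar R^3\{R(F)-r_*\}_+$. Choose $\Lambda_3\ge100$ so large that $4C\bar R^3/\Lambda_3\le\gamma/2$, where $C$ is the constant in (6).

Assume $m\ge48\Lambda_3n$. If $m<12N_1$, then $\log K\ge cm$, and the theorem follows from $R(f_1)\le\tau$. So let $m\ge12N_1$.

First suppose $x\le N_0/14$. Then (4) fails with probability at most $3e^{-x}$, and we condition on a $Q$ that satisfies it. Let $f_*$ be a best candidate, and put
$$\Delta_t=\{R(F_t)-r_*\}_+,\qquad p_t=\log K+x+1+T-t.$$
We claim that, outside an event of probability at most $\sum_tCKe^{-p_t}\le Ce^{-x}$,
$$\Delta_1\le C\frac{p_1+nr_*^4}{N_1},\qquad\Delta_t\le\Big(1-\frac\gamma2\Big)\Delta_{t-1}+C\frac{p_t+nr_*^4}{N_t}\quad(2\le t\le T).\tag{9}$$
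If $p_t>N_t/32$, the $t$-th inequality is immediate from $\Delta_t\le\bar R$. Otherwise, for $t\ge2$, it follows from (6), applied conditionally on the earlier blocks, and the choice of $\Lambda_3$.

Consider $t=1$, with $\epsilon=p_1/N_1\le1/32$. For a symmetric matrix $P$, the average criterion in step 2 with matrix $P$ at $f_k$, minus that at $f_*$, equals
$$2\operatorname{tr}\big[P\,M_{\mathcal B}\{(f_k+f_*)/2,\ f_*-f_k\}\big].$$
This is nonpositive at the minimizer. For $P=Q$, Lemma 2(a) and a union bound over $k$ give
$$D^{-1}R(F^\circ)-4r_*\le C\big[\{R(F^\circ)+r_*\}^{1/2}\sqrt\epsilon+\epsilon\big].$$
Hence $R(F^\circ)\le C(r_*+\epsilon)$.

Next let $M_*,\mu_*,\sigma_*,\omega_*$ be the quantities of Lemma 2 for $F=F_0$ and $g=f_*-F_0$. At the midpoint $(F_0+f_*)/2$, the corresponding population matrix is $M_*-\frac12Egg^\top$. Its Frobenius norm is at most $\mu_*+\sigma_*^2\le C$, and twice its trace is $R(F_0)-r_*$. Lemma 2(d), with a union bound over $k$, therefore gives
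$$0\le R(F_0)-r_*\le C(r_*\mu_*+r_*\sigma_*^2+\omega_*).\tag{10}$$
In particular $R(F_0)\le C(r_*+\sqrt\epsilon)$, so $R(F_0)^4\le C(r_*^4+\epsilon)$.

Apply Lemma 3 to the first round, and use (5) with $\rho=r_*$ and a small fixed $\delta$. There is $r_0>0$, depending only on $\tau$, such that for $r_*\le r_0$ the right side of (10) is at most
$$\gamma(\psi_*+\sigma_*^2/4)+C(\epsilon+r_*^4n/N_1).$$
The first term cancels against the negative term in (6), which proves the bound on $\Delta_1$. If $r_*>r_0$, that bound is immediate, because $(p_1+nr_*^4)/N_1\ge c$. This establishes (9).

The maximality of $T$ gives $N_T\ge cm$. Also $N_T/N_t\le2(1+\gamma/4)^{T-t}$ and $(1-\gamma/2)(1+\gamma/4)\le1-\gamma/4$. Iterating (9),
$$\Delta_T\le\frac Cm\sum_{j\ge0}(1-\gamma/4)^j(\log K+x+1+j+nr_*^4)\le C\frac{\log K+nr_*^4+x}{m}.$$

Now suppose $x>N_0/14$. The reset ensures $R(\widehat f)\le2\tau+32\tau\|Q^{-1}\|_{\rm op}$ whether or not (4) holds. By Lemma 1, this is at most $Cx/m$ with probability at least $1-2e^{-x}$.

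Thus for every $x\ge0$ the asserted bound fails with probability at most $Ce^{-x}$. Replacing $x$ by $x+\log C$ removes the prefactor, since $\log K\ge\log2$. Integration over $x$ gives the bound in expectation. □

**Proof of Theorem 3.** Let $\iota$ be the first coordinate vector of $\mathbb R^n$. Candidates are repeated when fewer than $K$ are needed.

*The term in $\log K$.* This part is the standard argument. Let $V=I$ and $d=\lfloor\log_2K\rfloor$, and let $X$ be uniform on $\{1,\dots,d\}$. The candidates are the $2^d$ functions with values $\pm h\iota$, where $h^2=\min(1,d/m)/4$, and $f$ is one of them. Then Condition 1 holds and $r_*=0$.

Changing one sign of $f$ changes the law of the sample by Kullback-Leibler divergence $2mh^2/d\le1/2$, hence by total variation at most $1/2$. Under the uniform prior, each sign is therefore misidentified with probability at least $1/4$. The Bayes risk is at least $h^2/4$. This gives the first term of (i), and all of (i) when $n=1$.

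*Lack of fit that imitates noise.* Let $n\ge2$ and $r>0$. Put $d=\min(n-1,m)$, and take $0<\alpha\le\min(r/2,1/8)$ and $s>0$ with $s^2\le\alpha/2$. Draw $u$ with independent uniform signs $\pm d^{-1/2}$ in coordinates $2,\dots,d+1$ and zeros elsewhere. Draw an independent uniform sign $\zeta$, and put $v=(\iota+\zeta u)/\sqrt2$.

Let $X=(J,W)$, where $J$ is uniform on $\{1,\dots,\ell\}$ and $W$ is independently uniform on $[0,1]$. Draw parameters $t_1,\dots,t_\ell$ independently and uniformly from $[0,1]$. Define $Z(X)=\Phi^{-1}\{(W+t_J)\bmod1\}$, where $\Phi$ is the standard normal distribution function. For every value of the parameters, $Z(X)$ is standard normal. Set
$$V^{-1}=I+\alpha vv^\top,\qquad f(X)=su+\sqrt{\frac{\alpha}{1+\alpha}}\,Z(X)v.$$
The candidates are the constants $\pm h\iota$, where $h=\alpha s/(2\beta)$ and $\beta=1+\alpha/2$. We have
$$|f(X)-f_k(X)|_V^2\le4\alpha+2\alpha Z(X)^2.\tag{11}$$
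Condition 3 holds, because $\mathcal G$ is trivial and $4\alpha-\frac12\log(1-4\alpha)<1$. The candidate $\zeta h\iota$ shows that
$$r_*\le\alpha+s^2+h^2+\frac\alpha2(s-h)^2=\alpha+\beta s^2-\frac{\alpha^2s^2}{4\beta}\le\alpha+\beta s^2-\frac{\alpha^2s^2}5\le r.\tag{12}$$

Let $X_0$ be a test point and $a=\widehat f(X_0)$. Condition on $J_0,\dots,J_m$ being distinct. This event has probability tending to one as $\ell\to\infty$, and the loss is nonnegative, so a lower bound on the conditional Bayes risk suffices.

Under the prior, $Z(X_0),\dots,Z(X_m)$ are now i.i.d. standard normal and independent of the covariates, $u$ and $\zeta$. Since $V+\frac{\alpha}{1+\alpha}vv^\top=I$, the responses are i.i.d. $N(su,I)$ given $u$, $\zeta$ and the covariates. Hence $(a,u)$ is independent of $(\zeta,Z(X_0))$. Averaging $V^{-1}$ over $\zeta$ gives $I+\frac\alpha2(\iota\iota^\top+uu^\top)$, which dominates $I$ and maps $u$ to $\beta u$. We may assume $E|a|^2<\infty$, and we obtain
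$$E|f(X_0)-a|_V^2\ge\alpha+\beta s^2-2\beta sEa^\top u+E|a|^2.\tag{13}$$

With scalar weights, $a$ is a multiple of $\iota$, so $a^\top u=0$. Taking $s^2=\alpha/2$ in (12) and (13) gives excess risk at least $\alpha^3/10$.

For a general estimator, let $\bar u$ be the posterior mean of $u$. The right side of (13) is at least $\alpha+\beta s^2-\beta^2s^2E|\bar u|^2$. Put $\lambda=ms^2/d$. Each of the $d$ relevant coordinates of $\bar u$ has the form $d^{-1/2}\tanh L$, where $L\sim N(\pm\lambda,\lambda)$ given $u$. Hence $E|\bar u|^2\le\lambda+\lambda^2$. Choose $s$ so that $\lambda=\alpha^2/30$, which respects $s^2\le\alpha/2$. By (12), the excess risk is at least
$$s^2\Big(\frac{\alpha^2}5-3\lambda\Big)=\frac{\alpha^4d}{300m}.$$
Taking $\alpha=\min(r/2,1/8)\ge r/(8\tau)$ proves (i) and (ii).

*The version under Condition 1.* Put $z^2=10\log(2m)$ and $\alpha=\min\{r/2,1/(4z^2)\}$, and replace $Z$ by $Z1\{|Z|\le z\}$. By (11), Condition 1 holds and $|f|_V\le1$. The bound (12) remains valid.

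Replacing $a$ by zero whenever $|a|>2$ does not increase the loss and preserves scalar weights, so assume $|a|\le2$. The truncated and original experiments, including the test point, agree outside an event of probability at most $m^{-4}$. In the original experiment the loss has a bounded second moment. By the Cauchy-Schwarz inequality, the two lower bounds decrease by at most $Cm^{-2}$. The first part of the proof gives the lower bound $c/m$ under Condition 1, so this error can be absorbed by reducing $c$.

*Part (iii).* Let $X$ be constant and $Y=(y,z)$, where $z\sim N(0,I_{n-1})$ and $y=\theta+w^\top z+\varepsilon$, with $\varepsilon$ independent and standard normal. Here $\theta=\pm1/2$, $f=\theta\iota$, and the candidates are $\pm\iota/2$. For $a=(a_1,a')$,
$$|a-f|_V^2=(a_1-\theta-w^\top a')^2+|a'|^2.$$
Thus Condition 1 holds and $r_*=0$. Give $\theta$ the uniform prior and $w$ an independent $N(0,\ell^2I)$ prior.

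Let $Z$ be the $m\times(n-1)$ matrix with rows $z_i^\top$, and put $b=Z^\top(ZZ^\top)^{-1}\mathbf 1$. Given $Z$, the law of the data depends on the parameters only through $w'=w+\theta b$. For fixed $w'$ and $a$, the average loss over the two values of $\theta$ is at least
$$\tfrac14(1-b^\top a')^2+|a'|^2\ge\frac1{4+|b|^2}.$$
The minimum of the two conditional prior densities of $w'$ integrates to $2\Phi\{-|b|/(2\ell)\}$, which increases to one as $\ell\to\infty$. The minimax risk is therefore at least $E(4+|b|^2)^{-1}$. The inverse Wishart mean gives $E|b|^2=m/(n-m-2)\le1$, and Jensen's inequality yields the bound $1/5$. □

## References

1. Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, **20**.
2. Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*, **46**, 30-59.
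3. Chernov, A., and Vovk, V. (2009). Prediction with expert evaluators' advice. In *Algorithmic Learning Theory*. arXiv:0902.4127.
4. Dai, D., Rigollet, P., and Zhang, T. (2012). Deviation optimal learning using greedy $Q$-aggregation. *The Annals of Statistics*, **40**, 1878-1905.
5. Dalalyan, A. S., and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *The Annals of Statistics*, **40**, 2327-2355.
6. Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317-366. North-Holland.
7. de Rooij, S., van Erven, T., Grünwald, P. D., and Koolen, W. M. (2014). Follow the leader if you can, hedge if you must. *Journal of Machine Learning Research*, **15**, 1281-1316.
8. Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V., and Wieder, U. (2022). Omnipredictors. In *Innovations in Theoretical Computer Science*.
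9. Hébert-Johnson, U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*.
10. Høgsgaard, M. M., Rebeschini, P., and Wegel, T. (2026). Aggregation with exponential weights is optimal in expectation. arXiv:2607.02247.
11. Lecué, G., and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. *The Annals of Statistics*, **42**, 211-224.
12. Liu, S., and Yang, Y. (2012). Combining models in longitudinal data analysis. *Annals of the Institute of Statistical Mathematics*, **64**, 233-254.
13. Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *The Annals of Probability*, **22**, 1679-1706.
14. Solnon, M., Arlot, S., and Bach, F. (2012). Multi-task regression using minimal penalties. *Journal of Machine Learning Research*, **13**, 2773-2812.
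15. Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303-313. Springer.
16. Xu, G., and Huang, J. Z. (2012). Asymptotic optimality and efficient computation of the leave-subject-out cross-validation. *The Annals of Statistics*, **40**, 3003-3030.
17. Yang, Y. (2001). Adaptive regression by mixing. *Journal of the American Statistical Association*, **96**, 574-588.
18. Yu, D., Zhang, X., and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. *Journal of the American Statistical Association*, doi:10.1080/01621459.2025.2487215.
19. Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, **57**, 348-368.
20. Zhang, X., Zou, G., and Liang, H. (2014). Model averaging and weight choice in linear mixed-effects models. *Biometrika*, **101**, 205-218.
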